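# OPTIMAL DEPENDENCE ON THE DIMENSION IN DIFFERENTIATION FORMULAE FOR GAUSSIAN INTEGRALS OVER SETS GIVEN BY SMOOTH INCLUSIONS

Claude

*Autonomous unpublished manuscript*

## FOREWORD

Uryas'ev's formula writes the gradient of $P\{f(x,y)\in B\}$ as the integral of a weight over the set $\{y: f(x,y)\in B\}$. We determine how the second moment of such weights must grow with the dimension $m$ of a standard Gaussian vector $y$. Suppose that $f_x,f_{xy},f_{yy}$ have norms at most 1 and that $\|f_y\|\ge1$ on the set. For general $f$ the optimal worst-case order is $m$, and Uryas'ev's weight attains it. For $f$ convex in $y$ his weight has worst-case order $m^{1/2}$. In this case we construct a weight of order $m^{1/3}$, and an example on which no weight does better. As a consequence, the largest Gaussian perimeter of the sum of a convex set and a unit ball has order $m^{1/6}$, compared with the Ball–Nazarov order $m^{1/4}$ for all convex sets.

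## CONTENTS

1. Introduction
2. The gradient formula for the general case
3. The gradient formula for the convex case
4. Lower bounds
5. Convex sets with bounded curvature
6. On the computation of stochastic quasi-gradients

## 1. INTRODUCTION

Consider the probability function

$$F(x)=\int_{\mu(x)}p(y)\,dy,\qquad \mu(x)=\{y\in\mathbb R^m: f(x,y)\in B\}, \tag{1}$$

where $x$ ranges over an open set $V\subset\mathbb R^n$, $B\subset\mathbb R$ is a Borel set, and $p$ is the standard Gaussian density. The symbols $P$ and $E$ refer to this density, and $\Xi$ is the indicator of $\mu(x)$.

S. Uryas'ev [11] represented the gradient of such a function by a volume integral. For the density $p$ his formula reads

$$F_x(x)=E\xi^0,\qquad \xi^0_i=-p^{-1}\operatorname{div}_y\big(p\,f_{x_i}f_y/\|f_y\|^2\big)\,\Xi . \tag{2}$$

By a *weight* at $x$ we mean any random vector $\xi(y)$ which vanishes outside $\mu(x)$ and has mean $F_x(x)$. Weights serve as stochastic quasi-gradients, and their second moments govern the number of samples needed. Formula (2) contains the Laplacian of $f$, so its cost can grow with $m$. We ask how much of this growth another formula can remove.

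We use a normalized, global form of the hypotheses of [11]. All norms are Euclidean or operator norms, unless marked HS (Hilbert–Schmidt). The pair $(f,B)$ is **$\kappa$-admissible** if $f\in C^2(V\times\mathbb R^m)$ and

1. $\|f_x\|\le1$, $\|f_{xy}\|\le1$ and $\|f_{yy}\|\le\kappa$ on $V\times\mathbb R^m$;
2. $\|f_y(x,y)\|\ge1$ for $x\in V$, $y\in\mu(x)$.

Put $N=\kappa\sqrt m$. The letters $c,C,N_0$ denote positive absolute constants; $c$ and $C$ may change from line to line. For $N_0\le N\le m^{3/4}$, Theorems 1–3 give the following worst-case orders over $\kappa$-admissible pairs.

| | general $f$ | $f$ convex in $y$ |
|---|---|---|
| squared norm of the gradient | $N^2$ | $N^{2/3}$ |
| second moment of the weight (2) | $N^2$ | $N$ |
| second moment of the best weight | $N^2$ | $N^{2/3}$ |

The main result is the exponent $2/3$. It is attained by an explicit weight in which $B$ enters only through $\Xi$.

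It is well known that weights are not unique. Uryasev [12] allows other vector fields in place of the normal one, and related estimators were developed by Peng, Fu, Hu and Heidergott [9]. Fournié, Lasry, Lebuchoux and Lions [4] describe the best weight valid for all $B$ as a conditional expectation, which is in general not explicit. For Gaussian $y$ and convex $f$, van Ackooij and Henrion [1] differentiate along rays.

For convex $f$ and a half-line $B$, the size of the gradient is a question about Gaussian perimeter. Ball [2] proved that every convex set in $\mathbb R^m$ has Gaussian perimeter at most $4m^{1/4}$. Nazarov [7] showed that this order is attained, and Raič [10] improved the constant. Jog [5] and Nayar [6] studied the $r$-neighborhoods of arbitrary sets; the bound in [6] is $18m\max(\sqrt m,1/r)$. Theorem 4 gives the exact order for $r$-neighborhoods of convex sets, for all $m$ and $r$. We know of no earlier improvement of Ball's order for this class.

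Two ideas are taken from Nazarov [7]: balancing normal against radial displacements, and his random polytope. The additional ingredients here are the implicit equation (11), which joins the two displacements at bounded cost, and the use of products of his polytopes.

## 2. THE GRADIENT FORMULA FOR THE GENERAL CASE

Call a function or vector field on $\mathbb R^m$ *tame* if it is locally Lipschitz and grows at most polynomially together with its derivative. Relations involving derivatives of tame maps are meant almost everywhere. Recall that two such maps have the same derivative almost everywhere on the set where they agree.

Put $\delta(v)=\langle y,v\rangle-\operatorname{div}v=-p^{-1}\operatorname{div}(pv)$. For tame $\phi$ and $v$ we have the standard identities [8, Section 1.3]

$$E[\phi\,\delta(v)]=E\langle\nabla\phi,v\rangle, \tag{3}$$

$$E\,\delta(v)^2=E\|v\|^2+E\operatorname{tr}[(Dv)^2]\le E\|v\|^2+E\|Dv\|_{HS}^2 . \tag{4}$$

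For fixed $x$ write

$$q=f_y,\quad A=f_{yy},\quad h=\langle y,q\rangle,\quad Q=\max(1,\|q\|),\quad w=q/Q^2 ,$$

and let $h_\pm=\max(\pm h,0)$. Then

$$\|w\|\le1/Q,\qquad Dw=Q^{-2}JA, \tag{5}$$

where $J=I$ if $\|q\|<1$, and $J$ is the reflection $I-2qq^T/\|q\|^2$ otherwise.

**THEOREM 1** *Let:*

1. *the pair $(f,B)$ be $\kappa$-admissible, with $1\le N\le m^{3/4}$;*
2. *$x\in V$, and $v$ be a tame field with $\langle v,q\rangle=1$ wherever $\|q\|\ge1$.*

*Then $F\in C^1(V)$, and*

$$\xi=\big(f_x\,\delta(v)-f_{xy}v\big)\,\Xi \tag{6}$$

*is a weight at $x$. The choice $v=w$ gives $\xi^0$, and $E\|\xi^0\|^2\le CN^2$. If $f$ is convex in $y$, then $E\|\xi^0\|^2\le CN$.*

**PROOF** The representation (6) is of the known type [11], [12]; we verify it under our hypotheses. Let $\chi=\chi_0(\|f_y\|)$, where $\chi_0$ is smooth, vanishes on $[0,1/4]$ and equals 1 on $[1/2,\infty)$. Put

$$W_i=\chi_{x_i}+\delta\big(\chi f_{x_i}f_y/\|f_y\|^2\big).$$

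The vector $W$ is continuous in $(x,y)$, is $O(1+\|y\|)$ uniformly in $x$, and vanishes where $\|f_y\|<1/4$. For $\psi\in C_c^1(\mathbb R)$, identity (3) gives $\nabla_xE[\psi(f)\chi]=E[\psi(f)W]$.

Integrate this relation along a segment in $V$. Both sides become integrals of $\psi$ against finite signed measures, so the integrated relation also holds for $\psi=1_B$. By admissibility, $\Xi\chi=\Xi$ and $\Xi W=\xi^0$. Thus the increments of $F$ are the line integrals of $E[1_B(f)W]=E\xi^0$.

This last function is continuous in $x$. Indeed, truncation and a partition of unity reduce the claim to the case where $W$ is supported in a small box on which some $f_{y_j}\ne0$. Taking $t=f(x,y)$ as a coordinate in place of $y_j$ gives $\int_Bk(x,t)\,dt$, with $k$ continuous and supported in a fixed bounded range of $t$. Hence $F\in C^1(V)$ and (2) holds.

Next put $U=f_{x_i}(v-w)$ and $\tilde U=\chi\,(U-\langle U,q\rangle q/\|q\|^2)$. Since $\langle\tilde U,q\rangle=0$ everywhere, (3) gives $E[\psi(f)\delta(\tilde U)]=0$, first for $\psi\in C_c^1$ and then for $\psi=1_B$. On $\mu(x)$ we have $\tilde U=U$. Therefore $E[\Xi\,\delta(f_{x_i}v)]=E\xi_i^0$, which says that (6) is a weight.

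Admissibility also gives

$$E\|\xi\|^2\le2E\,\delta(v)^2+2E\|v\|^2. \tag{7}$$

By (4) and (5), $E\,\delta(w)^2\le1+\kappa^2m$. This proves the general bound. For convex $f$ we use a lemma which will be needed again.

**LEMMA 1** *If $0\preceq A\preceq\kappa I$ and $b$ is a tame function, then*

$$E\big[b^2\|Dw\|_{HS}^2\big]\le\kappa\,E\left[\frac{b^2h_+}{Q}+\frac{2|b|\,\|\nabla b\|}{Q^2}+\frac{4\kappa b^2}{Q^2}\right].$$

**PROOF** Let $\phi=b^2Q^{-4}$. By (5) the left side is at most $\kappa E[\phi\operatorname{tr}A]$. Since $\delta(q)=h-\operatorname{tr}A$, identity (3) gives

$$E[\phi\operatorname{tr}A]=E[\phi h-\langle\nabla\phi,q\rangle].$$

Now use $\|\nabla Q\|\le\kappa$, $\|q\|\le Q$ and $Q\ge1$. □

With $b=1$ we obtain $E\,\delta(w)^2\le1+\kappa(\sqrt m+4\kappa)\le6N$, and the theorem follows from (7). □

## 3. THE GRADIENT FORMULA FOR THE CONVEX CASE

Let $f$ be convex in $y$ and let $1\le N\le m^{3/4}$. Put $L=N^{1/3}$ and $\sigma=\sqrt m/L$. Then

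$$1\le L\le\sigma,\qquad \kappa\sigma=m/\sigma^2=L^2,\qquad\kappa\le L,\qquad N/\sigma^2\le L. \tag{8}$$

The construction is motivated as follows. Lemma 1 suggests that the normal field $w$ costs about $\kappa h$. The radial field $y/h$ would cost about $m/h^2$ if $h$ varied slowly. The two costs agree at $h=\sigma$. However, $h$ can increase abruptly along a ray, so we evaluate it slightly farther out on the ray and correct the resulting error with the normal field.

Write $S\phi=\langle y,\nabla\phi\rangle$ for the radial derivative. We have

$$\nabla h=q+Ay,\qquad Sh=h+\langle Ay,y\rangle\ge h. \tag{9}$$

Define

$$H=\max(1,h/\sigma),\qquad\theta(\lambda)=m^{-1/2}\lambda^{-3/2}\quad(\lambda\ge1). \tag{10}$$

By (9), $H$ is nondecreasing along rays from the origin. Let $u=u(y)\ge1$ be the root of

$$u=H\big(e^{\theta(u)}y\big), \tag{11}$$

and set

$$a=\frac1{\sigma u},\qquad b=1-ah,\qquad v=ay+bw. \tag{12}$$

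The function $\lambda\mapsto\lambda-H(e^{\theta(\lambda)}y)$ is continuous, is nonpositive at 1, and increases with slope at least 1. So the root exists and is unique. Moreover $u\ge H$, and

$$|u(y)-u(y')|\le\max_{0\le t\le1}|H(e^ty)-H(e^ty')|.$$

Hence $u,a,b,v$ are tame.

**THEOREM 2** *Let:*

1. *the pair $(f,B)$ be $\kappa$-admissible, with $1\le N\le m^{3/4}$;*
2. *the function $f$ be convex in $y$.*

*Then at every $x\in V$ formulae (6) and (12) define a weight $\xi$, and*

$$\|F_x(x)\|^2\le E\|\xi\|^2\le CN^{2/3}.$$

**PROOF** Where $\|q\|\ge1$ we have $\langle v,q\rangle=ah+b=1$, so $\xi$ is a weight by Theorem 1. To estimate it we need three lemmas. Put

$$T=h_-/Q,\qquad R=1+\|y\|/\sqrt m+T.$$

**LEMMA 2** *We have $ER^4\le C$ and $|b|\le QR$.*

**PROOF** Suppose $T(y)>t>0$. By convexity, the sublevel set $\{y':f(x,y')\le f(x,y)\}$ lies in the half-space $\{y':\langle y',q(y)\rangle\le-t\|q(y)\|\}$, whose probability is at most $e^{-t^2/2}$. These sublevel sets cover $\{T>t\}$, and their union is the union of an increasing sequence of them. Thus $P\{T>t\}\le e^{-t^2/2}$, which gives the first claim.

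If $h\ge0$, then $0\le b\le1$ because $u\ge H$. If $h<0$, then $0<b\le1+QT/\sigma\le QR$. □

**LEMMA 3** *The following estimates hold:*

$$0\le Su\le\sqrt m\,u^{5/2},\qquad E[u^{-3/2}Su]\le2\sqrt m, \tag{13}$$

$$\|\nabla u\|\le C\big(QR+\sqrt{\kappa\,Su/\sigma}\,\big),\qquad\|\nabla u\|\le C(Q+NR)/\sigma, \tag{14}$$

$$E[b^2h_+]\le3\sigma. \tag{15}$$

**PROOF** On $\{u=1\}$ we have $\nabla u=0$ almost everywhere. On the open set $\{u>1\}$ put $z=e^{\theta(u)}y$ and $s=(Sh)(z)$. There

$$h(z)=\sigma u,\qquad s>0,\qquad \|z-y\|\le2\|y\|/\sqrt m.$$

Implicit differentiation gives

$$\nabla u=\frac{e^{\theta(u)}\nabla h(z)}{\sigma+|\theta'(u)|s},\qquad Su=\frac{s}{\sigma+|\theta'(u)|s}. \tag{16}$$

Hence $0\le Su\le1/|\theta'(u)|\le\sqrt m\,u^{5/2}$.

We have $\|A(z)z\|^2\le\kappa\langle A(z)z,z\rangle\le\kappa s$. Also $\|q(z)\|\le Q+2\kappa R\le3\sigma QR$. By (9) and (16), these give the first bound in (14). The second follows from

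$$\|\nabla h(z)\|\le Q+\kappa\|z-y\|+\kappa\|z\|\le Q+5NR.$$

For the expectations, write $y=e^t\omega$. Here $\omega$ is uniform on the unit sphere and independent of $t$. By Stirling's inequality, the density of $t$ is at most

$$2(m/2)^{m/2}e^{-m/2}/\Gamma(m/2)\le\sqrt m.$$

So for every $\Phi\ge0$,

$$E\Phi\le\sqrt m\;E_\omega\int_{-\infty}^\infty\Phi(e^t\omega)\,dt. \tag{17}$$

Since $Su=du/dt$ and $\int_1^\infty\lambda^{-3/2}d\lambda=2$, this completes the proof of (13).

Now fix $\omega$ and $\lambda\ge1$, and consider the set

$$\{t:H(e^t\omega)\le\lambda<u(e^t\omega)\}.$$

If $t$ and $t'$ belong to it, then (11) and monotonicity give

$$H(e^{t+\theta(\lambda)}\omega)\ge u(e^t\omega)>\lambda\ge H(e^{t'}\omega).$$

Hence $t'<t+\theta(\lambda)$, and the set has length at most $\theta(\lambda)$. Integrating over $\lambda$ and using (17), we get

$$E(u-H)\le\sqrt m\int_1^\infty\theta(\lambda)\,d\lambda=2.$$

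If $h\le\sigma$, then $b^2h_+\le\sigma$. If $h>\sigma$, then $b^2h\le bh=\sigma H(u-H)/u\le\sigma(u-H)$. This proves (15). □

**LEMMA 4** *We have $E[\|\nabla b\|^2/Q^2]\le CL^2$.*

**PROOF** From $\nabla b=-a(q+Ay)+ah\nabla u/u$ we obtain

$$\frac{\|\nabla b\|}Q\le1+I_1+I_2,\qquad I_1=\frac{a\|Ay\|}Q,\quad I_2=\frac{a|h|\,\|\nabla u\|}{uQ}.$$

Apply (3) to the field $y$ and the function $\arctan(h/\sigma)$:

$$E\,\frac{\sigma(h+\langle Ay,y\rangle)}{\sigma^2+h^2}=E\big[(\|y\|^2-m)\arctan(h/\sigma)\big]\le\frac\pi2\sqrt{2m}.$$

Since $\sigma|h|\le(\sigma^2+h^2)/2$, it follows that

$$E\,\frac{\langle Ay,y\rangle}{\sigma^2+h^2}\le3L.$$

On $\{h\ge-\sigma\}$ we have $1/a\ge\max(\sigma,|h|)$, and so $I_1^2\le2\kappa\langle Ay,y\rangle/(\sigma^2+h^2)$. On $\{h<-\sigma\}$ we have $1/Q=T/|h|\le R/\sigma$, and so $I_1\le NR^2/\sigma^2\le LR^2$. By (8) and Lemma 2,

$$EI_1^2\le6\kappa L+CL^2\le CL^2.$$

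On $\{h\ge0\}$ we have $a|h|\le1$, and the first bound in (14) gives

$$I_2^2\le C\big(R^2+\kappa\sigma^{-1}u^{-2}Su\big).$$

By (13), the right side has mean at most $C(1+\kappa L)\le CL^2$.

It remains to bound $I_2$ on $\{h<0,\ u>1\}$. There $\langle y,q(z)\rangle>0$, so

$$|h|\le\langle y,q(z)-q(y)\rangle\le2\kappa\|y\|^2/\sqrt m\le2NR^2.$$

Also $|h|/Q\le R$. The second bound in (14) now gives

$$I_2\le\frac C{\sigma^2}\Big(|h|+NR\,\frac{|h|}Q\Big)\le\frac{CNR^2}{\sigma^2}\le CLR^2 .$$

Thus $EI_2^2\le CL^2$. □

We return to the theorem. For the radial part of $v$,

$$\delta(ay)=a(\|y\|^2-m)+\frac{Su}{\sigma u^2}.$$

The first term has second moment at most $2m/\sigma^2=2L^2$. By (13), the second has second moment at most $\sigma^{-2}\sqrt m\,E[u^{-3/2}Su]\le2L^2$.

For the normal part, (4) and (5) give

$$E\,\delta(bw)^2\le E[b^2/Q^2]+2E[\|\nabla b\|^2/Q^2]+2E[b^2\|Dw\|_{HS}^2].$$

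The first two terms are at most $CL^2$ by Lemmas 2 and 4. By Lemma 1, (15) and the Cauchy–Schwarz inequality, the last expectation is at most

$$\kappa(3\sigma+CL+C\kappa)\le C\kappa\sigma=CL^2.$$

Finally, $\|v\|\le\|y\|/\sigma+R\le2LR$. Inequality (7) completes the proof. □

## 4. LOWER BOUNDS

Every weight satisfies $E\|\xi\|^2\ge\|F_x\|^2$. The next theorem therefore supplies all the lower bounds in the table.

**THEOREM 3** *Let $N_0\le N\le m^{3/4}$. For each of the following statements there are a $\kappa$-admissible pair, with $n=1$, $f(x,y)=g(y)-x$ and $B$ an interval, and a point $x_0\in V$ for which it holds:*

a) *$g$ is convex, $B=[0,\infty)$, $\frac14\le F(x_0)\le\frac34$, and $|F_x(x_0)|\ge cN^{1/3}$;*

b) *$g$ is convex, $\frac14\le F(x_0)\le\frac34$, and $E|\xi^0|^2\ge cN$ at $x_0$;*

c) *$|F_x(x_0)|\ge cN$.*

**PROOF OF a)** We construct a convex set whose distance from a Gaussian point is at least $2/\kappa$ with large probability, but fluctuates only by $C/L$. As before, $L=N^{1/3}$. Write $D_K(y)=\operatorname{dist}(y,K)$. The building block is Nazarov's polytope [7], with Gaussian normals as in [3].

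**LEMMA 5** *For every sufficiently large $d$ there is a closed convex set $K\subset\mathbb R^d$ with*

$$ED_K^2\ge c/\sqrt d,\qquad ED_K^4\le C/d .$$

**PROOF** Let $\rho=d^{1/4}$ and $M=\lceil\rho e^{\rho^2/2}\rceil$. Take independent centered Gaussian vectors $e_1,\dots,e_M$ with covariance $I/d$, independent of $y$, and put

$$K=\{y:\langle e_i,y\rangle\le\rho\text{ for all }i\}.$$

Let $\mathbf P,\mathbf E$ refer to the joint law of $y$ and the $e_i$. Let $\mathcal A$ be the event that $\frac12\le\|e_i\|^2\le2$ for all $i$ and $|\langle e_i,e_j\rangle|\le3/\rho$ for all $i\ne j$. Its complement has probability at most $2Me^{-cd}+2M^2e^{-9\rho^2/4}$, which tends to zero.

Put $\rho'=\rho-1/\rho$, $t_i=(\langle e_i,y\rangle-\rho')_+$ and $Z=\sum t_i$. Suppose that $\mathcal A$ holds and $Z\le1/6$. Then the point $y'=y-2\sum t_ie_i$ belongs to $K$, because

$$\langle e_j,y'\rangle\le\langle e_j,y\rangle-t_j+6Z/\rho\le\rho.$$

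In this case $D_K\le3Z$. Since $0\in K$, we conclude that on $\mathcal A$

$$D_K^4\le81Z^4+\|y\|^4(6Z)^{12}. \tag{18}$$

To bound the moments of $Z$, let

$$s^2=\max(1,\|y\|^2/d),\qquad X=\rho^2(s^2-1)=(\|y\|^2-d)_+/\sqrt d.$$

Given $y$, the variables $\langle e_i,y\rangle$ are independent centered Gaussians with variance at most $s^2$. For integers $l\ge1$,

$$\mathbf E[t_i^l\mid y]\le\int_0^\infty t^le^{-(t+\rho')^2/(2s^2)}dt\le l!\,(s^2/\rho')^{l+1}e^{-\rho'^2/(2s^2)}.$$

Here $s^2\le e^X$. Also $\rho'^2/s^2\ge\rho^2-X-2$, because $s^{-2}\ge2-s^2$. Therefore

$$M\,\mathbf E[(\rho t_i)^l\mid y]\le Ce^{3lX}\qquad(1\le l\le24).$$

Expand $(\rho Z)^j$ and group the terms according to which indices coincide. This gives $\mathbf E[(\rho Z)^j\mid y]\le Ce^{3jX}$ for $j\le24$. For fixed $\lambda>0$ and $d\to\infty$,

$$Ee^{\lambda X}\le1+e^{-\lambda\sqrt d}(1-2\lambda/\sqrt d)^{-d/2}\longrightarrow1+e^{\lambda^2}.$$

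So $\mathbf EZ^j\le C\rho^{-j}$ for $j\le24$ and large $d$. From (18) and the Cauchy–Schwarz inequality,

$$\mathbf E[D_K^41_{\mathcal A}]\le C\rho^{-4}+C\rho^8\rho^{-12}\le C_1/d. \tag{19}$$

The event $\|y\|^2\ge d$ has probability at least $1/3$ for large $d$. Given such a $y$, the events $\langle e_i,y\rangle\ge\rho+1/\rho$ are independent, and each has probability at least $c\rho^{-1}e^{-\rho^2/2}\ge c/M$. On $\mathcal A$, any one of them implies $D_K\ge1/(2\rho)$. Thus, for large $d$,

$$\mathbf P\{\mathcal A,\ D_K\ge1/(2\rho)\}\ge2c_1$$

with an absolute constant $c_1>0$. Consequently, with probability at least $c_1$ the vectors $e_i$ satisfy both $\mathcal A$ and $P\{D_K\ge1/(2\rho)\}\ge c_1$. By (19), the probability that they satisfy both $\mathcal A$ and $ED_K^4>2C_1/(c_1d)$ is at most $c_1/2$. Some choice of the $e_i$ therefore has both required properties. □

**LEMMA 6** *If $N_0\le N\le m^{3/4}$, there are a closed convex set $K\subset\mathbb R^m$ and numbers $r_1,r_2$ such that*

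$$2/\kappa\le r_1<r_2\le3r_1,\qquad r_2-r_1\le C/L,\qquad P\{r_1<D_K<r_2\}\ge3/4 .$$

**PROOF** Let $\epsilon\in(0,1)$ be an absolute constant to be chosen, and put $d=\lfloor\epsilon L^4\rfloor$, $k=\lfloor m/d\rfloor$. We take $N_0$ so large that Lemma 5 applies in dimension $d$; call the resulting set $K'$. Since $L^4\le m$, we have $k\ge m/(2d)\ge1/(2\epsilon)$.

Let $K=(K')^k\times\mathbb R^{m-kd}$. Then $D_K^2$ is a sum of $k$ independent copies of $D_{K'}^2$. With $\bar r=(ED_K^2)^{1/2}$ we obtain

$$\bar r^2\ge\frac{ck}{\sqrt d}\ge\frac{c}{\epsilon^{3/2}\kappa^{2}},\qquad E(D_K-\bar r)^2\le\frac{\operatorname{Var}(D_K^2)}{\bar r^2}\le\frac{C_2}{\sqrt d}.$$

The constants here do not depend on $\epsilon$.

Put $\Delta=2C_2^{1/2}d^{-1/4}$. Then $P\{|D_K-\bar r|<\Delta\}\ge3/4$, and $\Delta^2/\bar r^2\le C/k\le C\epsilon$. Fix $\epsilon$ so small that $\bar r\ge4/\kappa$ and $\Delta\le\bar r/2$. The numbers $r_1=\bar r-\Delta$ and $r_2=\bar r+\Delta$ have the required properties. □

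**LEMMA 7** *Let $K$ be a nonempty closed convex set and let $r,\eta>0$. There is a smooth convex function $g$ such that $|g-D_K^2/r|\le\eta$ and $\|g_{yy}\|\le2/r$ everywhere, and $\|g_y\|\ge1$ on $\{g\ge r/2\}$.*

**PROOF** The function $g_0=D_K^2/r$ is convex. Its gradient is $2(y-\Pi_Ky)/r$, where $\Pi_K$ is the projection onto $K$. This gradient is $(2/r)$-Lipschitz and has squared norm $4g_0/r$. Convolve $g_0$ with a smooth even probability density of small support. This preserves convexity and the Lipschitz constant of the gradient, and changes $g_0$ and $\nabla g_0$ by uniformly small amounts. □

Apply Lemma 7 to the set from Lemma 6, with $r=r_1$ and $\eta=\min(r_1/4,1/L)$. The pair $f=g-x$, $B=[0,\infty)$ is $\kappa$-admissible on $V=(r_1/2,\infty)$. The function $F(x)=P\{g\ge x\}$ is nonincreasing, and it is $C^1$ by Theorem 1. It is at least $3/4$ at $r_1-\eta$ and at most $1/4$ at $r_2^2/r_1+\eta$. These two points are at distance at most $4(r_2-r_1)+2\eta\le C/L$. The mean value theorem, applied on a subinterval where $F$ passes from $3/4$ to $1/4$, proves a).

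**PROOF OF b)** Put $\lambda=N-1$ and

$$\phi(t)=\frac{t^2}2+\frac{\log\cosh\lambda t}{\lambda},\qquad g(y)=\frac1{\sqrt m}\sum_{i=1}^m\phi(y_i).$$

Then $1\le\phi''\le N$, so $g$ is convex and $\|A\|\le\kappa$. Also $\phi'^2\ge2\phi$, whence $\|q\|^2\ge2g/\sqrt m$. Every interval $B\subset[\sqrt m,\infty)$ therefore gives an admissible pair on $V=(-\frac12,\frac12)$.

We have $\phi(t)\ge t^2/2+|t|-\lambda^{-1}\log2$ and $E(y_1^2/2+|y_1|)>1.2$. Moreover $Q\le1+\|y\|/\sqrt m$. By Chernoff's bound, the inequalities $g\ge\sqrt m$ and $Q\le3$ hold outside an event of probability at most $Ce^{-cm}$.

Since $\phi''\ge\lambda/3$ on $[-1/\lambda,1/\lambda]$,

$$E\|A\|_{HS}^2=E\phi''(y_1)^2\ge cN.$$

For a reflection $J=I-2\nu\nu^T$,

$$\operatorname{tr}[(JA)^2]=\|A\|_{HS}^2-4\|A\nu\|^2+4\langle A\nu,\nu\rangle^2\ge\|A\|_{HS}^2-4\kappa^2,$$

and the same lower bound holds for $J=I$. Here $\kappa^2\le N^{2/3}$. The bounds $\|A\|_{HS}\le N$ and $|\delta(w)|\le\|y\|+m\kappa$ show that the exceptional event contributes at most $C$ to $E\|A\|_{HS}^2$ and to $E\,\delta(w)^2$. So (4) and (5) give

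$$E\big[\delta(w)^21_{\{g\ge\sqrt m\}}\big]\ge cN-4N^{2/3}-C .$$

For large $N_0$ the right side is at least $cN/2$. Let $t$ be the median of $g$. One of the intervals $[\sqrt m,t]$ and $[t,\infty)$ accounts for at least half of this expectation. Take it as $B$, and take $x_0=0$. Since $g$ has no atoms, $\frac14\le F(0)\le\frac12$, and b) follows.

**PROOF OF c)** Put $k=m-1$ and

$$g_1(y)=\frac1k\sum_{i\le k}\cos(\sqrt k\,y_i),\qquad s(y)=\|\nabla g_1\|^2=\frac1k\sum_{i\le k}\sin^2(\sqrt k\,y_i).$$

These functions and their gradients are bounded by 1, and their Hessians by 2. We use the last coordinate to remove the critical points of $g_1$. Define

$$\eta(s,t)=(1-4s+5\sin t)_+^3-(1-4s-5\sin t)_+^3,\qquad G(y)=g_1(y)+\eta(s(y),y_m).$$

Then $G\in C^2$, its Hessian is bounded by an absolute constant $C_0$, and

$$\|\nabla G\|\ge\max\big(|\eta_t|,\ \sqrt s-|\eta_s|\big). \tag{20}$$

If $|G|\le1$, then $|\eta|\le2$. This forces $\cos t\ne0$, since $|\eta|\ge8$ when $|\sin t|=1$. If in addition $\eta_t=0$, both positive parts must vanish, so that $\eta_s=0$ and $s\ge1/4$. Thus the right side of (20) is positive on the compact set

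$$\{(s,t)\in[0,1]\times[0,2\pi]:|\eta|\le2\}.$$

Hence $\|\nabla G\|\ge c_0$ on $\{|G|\le1\}$, with $c_0>0$ absolute.

The function $G$ is periodic in each coordinate. Under the uniform law on a period cell, $g_1$ has mean 0 and variance $1/(2k)$, and $s$ has mean $1/2$ and variance $1/(8k)$. Also $\eta=0$ when $s\ge3/8$ and $|\sin t|\le1/10$. By Chebyshev's inequality, for large $k$ we have $|G|\le k^{-1/2}$ on a fraction at least $c_2>0$ of the cell.

Put $\lambda=c_0\kappa/C_0$, $\ell=1/(c_0\lambda)$ and $g(y)=\ell\,G(\lambda y+\tau)$. Then $\|g_{yy}\|\le\kappa$, and $\|g_y\|\ge1$ on $\{|g|\le\ell\}$. Averaging over shifts $\tau$ in the cell, we find a shift for which

$$P\{|g|\le\epsilon\}\ge c_2,\qquad\text{where }\ \epsilon=\ell k^{-1/2}\le C/N.$$

Averaging over $\beta\in[\ell/4,\ell/2]$, we find $\beta$ with $P\{|g-\beta|\le2\epsilon\}\le16k^{-1/2}$. The pair $f=g-x$, $B=[0,\beta]$ is admissible on $V=(-\ell/4,\ell/4)$, and for large $k$

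$$F(-2\epsilon)-F(2\epsilon)\ge c_2-16k^{-1/2}\ge c_2/2.$$

The mean value theorem proves c). □

## 5. CONVEX SETS WITH BOUNDED CURVATURE

For a nonempty closed convex set $K$ let $K_r=\{D_K\le r\}$. The Gaussian perimeter of $K$ is

$$\operatorname{Per}(K)=\limsup_{s\downarrow0}\frac{P(K_s\setminus K)}s.$$

Let $\mathcal P(m,r)$ be the supremum of $\operatorname{Per}(K_r)$ over all such $K\subset\mathbb R^m$. By Blaschke's rolling theorem, the sets $K_r$ include all smooth convex bodies with principal curvatures at most $1/r$.

**THEOREM 4** *For all $m\ge1$ and $r>0$,*

$$c\le\frac{\mathcal P(m,r)}{\min\{m^{1/4},\ 1+m^{1/6}r^{-1/3}\}}\le C .$$

**PROOF** Put $\kappa=2/r$, so that $L=(2\sqrt m/r)^{1/3}$. Since $K_t=(K_{t-r})_r$ for $t\ge r$, the function $\mathcal P(m,\cdot)$ is nonincreasing.

Suppose first that $1\le N\le m^{3/4}$. Take $g$ from Lemma 7, and apply Theorem 2 to $f=g-x$, $B=[0,\infty)$, $V=(r/2,\infty)$. It shows that $P\{g\ge x\}$ is $CL$-Lipschitz on $V$. Letting $\eta\to0$, we obtain

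$$P\{t<D_K\le t'\}\le CL\,(t'^2-t^2)/r\qquad(r\le t<t'). \tag{21}$$

In particular $\operatorname{Per}(K_r)\le CL$, which is the required upper bound. For $N<1$ the upper bound follows by monotonicity. For $N>m^{3/4}$ it follows from Ball's theorem.

Now let $N_0\le N\le m^{3/4}$, and take $K$ from Lemma 6. By (21), the function $t\mapsto P(K_t)$ is Lipschitz on $[r_1,r_2]$. It increases there by at least $3/4$, so $\operatorname{Per}(K_t)\ge cL$ for some $t\ge r_1\ge r$. This gives the lower bound, and monotonicity extends it to $N>m^{3/4}\ge N_0$. In the remaining cases the denominator in the theorem is bounded by an absolute constant, and it suffices to let $K_r$ be a half-space with the origin on its boundary. □

Thus Ball's order $m^{1/4}$ persists until the rounding radius reaches the order $m^{-1/4}$. The maximal perimeter then decreases as $r^{-1/3}$, and becomes bounded at $r$ of order $\sqrt m$.

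## 6. ON THE COMPUTATION OF STOCHASTIC QUASI-GRADIENTS

For an admissible pair with $f$ convex in $y$, the weight of Theorem 2 can replace $\xi^0$ in the stochastic quasi-gradient method of [11, Section 5]. For each sample $y\in\mu(x)$ one solves the monotone scalar equation (11). By (16), the weight is then an explicit expression in the first and second derivatives of $f$ at the two points $y$ and $e^{\theta(u)}y$. No integration and no third derivatives are needed.

A weight vanishes outside $\mu(x)$, so $\|E\xi\|^2\le F(x)\,E\|\xi\|^2$. In examples a) and b) its variance is therefore at least a quarter of its second moment.

Take $\kappa=1$ and large $m$, and suppose that the gradient is estimated to root-mean-square error $\varepsilon\le1$ by averaging a weight over independent Gaussian samples. In the convex case, formula (2) needs on the order of $m^{1/2}\varepsilon^{-2}$ samples in the worst case. The new weight needs at most $Cm^{1/3}\varepsilon^{-2}$ samples, and on example a) every weight needs at least $cm^{1/3}\varepsilon^{-2}$. This lower bound concerns averages of weights; it is not a lower bound for arbitrary algorithms.
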